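# Fewest Directions and Largest Gap for Angular Warping of a Single Modified Trace Function on SO(3)

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the limits of the construction of Tong and Cheng, in which one modified trace function on SO(3) is warped about fixed directions by a common angle, and each resulting potential is compared with a fixed subset of the others. The weight matrix is positive semidefinite of rank at least two. First, when its largest eigenvalue is double, we show that three directions are necessary and sufficient, where four or six were used before. Directions in the eigenplane require three, four or five, with exact thresholds. Second, we show that the supremum of the synergistic gap is the lowest unwanted critical value. Finally, we find the cost of coming within a fraction $\varepsilon$ of this supremum. For a double largest eigenvalue it is $\Theta(\varepsilon^{-1})$ potentials but only $\Theta(\varepsilon^{-1/2})$ comparisons per update. For a simple or triple largest eigenvalue, the two costs have the same order.

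## 1 Introduction

No continuous state feedback globally stabilizes the attitude of a rigid body [1]. Synergistic hybrid control avoids this obstruction by switching among several potential functions. At each unwanted critical point of the active potential, another potential must be lower by a definite amount. This amount, the synergistic gap, limits the hysteresis available to the switch. The family is called central if all its members attain their minimum at the desired attitude.

Mayhew and Teel [2] obtained central families by angular warping of a modified trace function $\operatorname{tr}(M(I-X))$, and Casau et al. [3] gave conditions for their synergy. Berkane and Tayebi [4] characterized synergy for warping about one axis. They also found an angle for which the gap is explicit, and optimized the axis. Six directions were used for isotropic weights in [5]. Non-central families [6,7] and families with a continuous auxiliary variable [8] are alternatives that we do not consider.

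One axis does not suffice when the largest eigenvalue of $M$ is double, as it is for two orthogonal vector measurements of equal weight. Tong and Cheng [9] resolved this case with four directions in the eigenplane, or six when $M$ is singular, and gave explicit lower bounds on the gap. To offset the larger family, they introduced a refined switching rule, which compares the active potential with only a subset of the others. Their results are constructions. They leave open how many directions are needed, how large the gap can be, and whether the refined rule saves anything over a smaller family with the same gap.

We answer these questions for the class considered in [9], namely fixed unit directions with one warping angle shared by all modes. The contributions are the following.

1. For a double largest eigenvalue, three directions and two comparisons are necessary and sufficient. If the directions lie in the eigenplane, the least number is three, four or five, according to the eigenvalue ratio.
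2. For every weight matrix arising from vector measurements, the supremum of the gap is the lowest unwanted critical value. For two orthogonal measurements of equal weight, the bound of [9] is below 2.2% of this value, and directions in the eigenplane cannot exceed 12.5%.
3. We determine the orders of the least number of potentials and the least number of comparisons as the gap approaches its supremum. Their ratio is unbounded exactly when the largest eigenvalue is double.

The third result rests on a rigidity property. If the gap is nearly maximal, each direction forces the presence of others near prescribed positions. For a double eigenvalue these positions form a curve, so one mode needs only a one-dimensional set of comparisons. The forced directions force further curves, and the whole family must fill the sphere.

Section 2 formulates the problem, Section 3 states the results, Section 4 gives examples, and Section 5 concludes. All proofs are in the Appendix.

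## 2 Preliminaries and Problem Statement

### 2.1 Notation

The rotation by the angle $\theta$ about $u\in\mathbb S^2$ is $\mathcal R(\theta,u)$. The rotation angle of $X$ is $\vartheta(X)=\arccos\frac{\operatorname{tr}X-1}{2}$. Lipschitz constants on SO(3) refer to the bi-invariant distance $\vartheta(X^\top X')$. Distances on $\mathbb S^2$ are angles, and an *$r$-net* is a finite subset of $\mathbb S^2$ that has a point within $r$ of every point.

Vectors are identified with pure quaternions. The quaternions $\pm e^{\varphi u}=\pm(\cos\varphi+u\sin\varphi)$ represent $\mathcal R(2\varphi,u)$. The inner product of quaternions is $\langle\cdot,\cdot\rangle$.

### 2.2 Synergistic potential functions on SO(3)

Throughout, $M$ is symmetric and positive semidefinite with rank at least two. These are the matrices $\sum_i w_ia_ia_i^\top$ given by positively weighted inertial vectors that are not all collinear.

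The matrix $G=\operatorname{tr}(M)I-M$ has eigenvalues $0<g_1\le g_2\le g_3$. We use coordinates in a corresponding right-handed orthonormal eigenbasis $e_1,e_2,e_3$. Put $\xi=g_1/g_3$. Let $m$ be the multiplicity of $g_1$, which is that of the largest eigenvalue of $M$.

If $m=2$, then $\frac12\le\xi<1$, and $\xi=\frac12$ exactly when $M$ is singular. In the case $m=2$ we call the eigenplane $\operatorname{span}\{e_1,e_2\}$ *horizontal*. We write $z_h$ for the horizontal part of $z$, and $v^\perp=e_3\times v$.

The modified trace function is $\Psi_M(X)=\operatorname{tr}(M(I-X))$. If $z$ is the vector part of a quaternion of $X$, then
$$\Psi_M(X)=2z^\top Gz. \tag{1}$$
Its critical points are $I$ and the rotations $\mathcal R(\pi,v)$, where $v$ is a unit eigenvector of $G$ [4, Lemma 2].

Given finitely many distinct directions $u_q\in\mathbb S^2$, $q\in\mathcal Q$, and an angle function $\theta$, set
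$$T_q(X)=X\,\mathcal R(\theta(X),u_q),\qquad V_q=\Psi_M\circ T_q .$$

**Definition 1.** A $C^1$ function $\theta:\mathrm{SO}(3)\to[0,\pi)$ is *admissible* if it vanishes exactly at $I$ and, for all $X$ and $q$,
$$1+\tfrac{d}{dt}\big|_{t=0}\,\theta\big(X\mathcal R(t,u_q)\big)\ne0. \tag{2}$$
A *design* consists of the directions, an admissible angle, and nonempty comparison sets $\mathcal Q_q\subset\mathcal Q\setminus\{q\}$. We write $N=|\mathcal Q|$ and $D=\max_q|\mathcal Q_q|$.

**Remark 1.** These are the assumptions of [9], since the left side of (2) is the Jacobian determinant of $T_q$. It equals one at $I$, so it is positive everywhere. Thus $T_q$ maps each circle $t\mapsto X\mathcal R(t,u_q)$ to itself by the strictly increasing degree-one map $t\mapsto t+\theta$, and $T_q$ is a diffeomorphism fixing $I$.

The unwanted critical points of $V_q$ are therefore the solutions $Y$ of
$$T_q(Y)=\mathcal R(\pi,v),\qquad v\text{ a unit eigenvector of }G. \tag{3}$$

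**Definition 2.** The *gap* of a design is
$$\gamma=\min_{(q,Y,v)\text{ satisfying }(3)}\ \max_{p\in\mathcal Q_q}\big(V_q(Y)-V_p(Y)\big). \tag{4}$$
The design is *synergistic* if $\gamma>0$.

By compactness, $\gamma>0$ as soon as the inner maximum is positive at every solution of (3). The tracking controller of [9] can then be used with any hysteresis in $(0,\gamma)$.

### 2.3 Problem statement

To test whether to switch, the traditional rule evaluates all $N$ potentials. The refined rule evaluates at most $D+1$. We seek the least $N$ and $D$ for which $\gamma>0$ when $m=2$, and the supremum of $\gamma$ for every $M$.

For $0<\varepsilon<1$, we also study $N(\varepsilon)$ and $D(\varepsilon)$, the least values of $N$ and of $D$ over all designs with
$$\gamma\ge2g_1(1-\varepsilon). \tag{5}$$

## 3 Main Result

### 3.1 Fewest warping directions

The first lemma puts the evaluation formulas of [4,9] in a convenient form.

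**Lemma 1.** Let $\theta$ take values in $[0,\pi]$, let $(q,Y,v)$ satisfy (3), and put $\varphi=\theta(Y)/2$ and
$$w=\sin\varphi\cos\varphi\,(u_p-u_q)+\sin^2\varphi\;u_p\times u_q. \tag{6}$$
Then $V_p(Y)\ge2g_1\big(1-(w\cdot v)^2\big)$. If $m=2$, then
$$V_q(Y)-V_p(Y)=\begin{cases}2g_3K_v(w),&v\text{ horizontal},\\ 2g_3\big(|w|^2-\xi|w_h|^2\big),&v=\pm e_3,\end{cases} \tag{7}$$
where $K_v(z)=\xi(z\cdot v)^2-(1-\xi)(z\cdot v^\perp)^2$. The second expression in (7) is positive if $p\ne q$ and $0<\theta(Y)<\pi$.

The next lemma allows us to work with nonsmooth angles.

**Lemma 2.** Fix the directions and comparison sets. Let $\theta_*:\mathrm{SO}(3)\to[0,\pi]$ be 1-Lipschitz with $\theta_*(I)=0$, and define $\gamma_*$ by (3) and (4) with $\theta=\theta_*$. For every $\gamma'<\gamma_*$, some smooth admissible angle gives $\gamma>\gamma'$.

**Theorem 1.** Let $m=2$.

1) Every synergistic design has $D\ge2$ and $N\ge3$. Both bounds are attained, with a smooth admissible angle, by
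$$u_1=(1,0,0),\qquad u_2=\tfrac1{11}(9,2,-6),\qquad u_3=\tfrac1{11}(9,-2,6). \tag{8}$$

2) Among synergistic designs with horizontal directions, the least $N$ and $D$ are as follows. They are attained together by a regular polygon, with any admissible angle.

| | $\frac34<\xi<1$ | $\frac12<\xi\le\frac34$ | $\xi=\frac12$ |
|---|---|---|---|
| $N$ | 3 | 4 | 5 |
| $D$ | 2 | 2 | 3 |

**Remark 2.** The angle in item 1) is obtained by extension and smoothing, and we prove only that its gap is positive. The polygons in item 2) can be used with the explicit angle of [4,9]. In particular, the hexagon of [9] can always be replaced by a pentagon. The square of [9] is a smallest horizontal design exactly when $\frac12<\xi\le\frac34$.

### 3.2 Largest synergistic gap

**Theorem 2.**

1) For every $M$, the supremum of $\gamma$ over all designs is $2g_1$, and it is not attained. More precisely, for $0<\alpha<\pi/2$ the angle
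$$\theta_\alpha(X)=\arccos\Big(\cos\alpha\;\frac{\operatorname{tr}X-1}{2}\Big)-\alpha \tag{9}$$
is admissible for every set of directions. If the directions form an $r$-net, $\alpha+r<\arcsin\sqrt\xi$, and $\mathcal Q_q=\mathcal Q\setminus\{q\}$, then
$$\gamma\ge2g_1-2g_3\sin^2(\alpha+r). \tag{10}$$

2) If $m=2$, the supremum of $\gamma$ over designs with horizontal directions is $\frac\xi4\cdot2g_1$. For $\xi=\frac12$ it is approached by the regular hexagon with $D=3$.

**Remark 3.** The upper bound $2g_1$ is elementary. The content of item 1) is that fixed directions and a common angle lose nothing against it. By item 2), the hexagon of [9] is an optimal horizontal set when $\xi=\frac12$, but staying in the eigenplane costs a factor of eight.

### 3.3 Cost of a nearly maximal gap

For unit vectors $u$ and $v$, define
$$F_v(u)=-(u\cdot v)v-u\times v .$$
The map $F_v$ is the negative of a quarter turn about $v$, so it is an isometry of $\mathbb S^2$. Direct computation gives
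$$F_{-v}\circ F_v=\mathrm{id},\qquad F_v(u)\cdot v=-u\cdot v,\qquad F_v(u)\cdot u=-(u\cdot v)^2. \tag{11}$$
The following lemma is the rigidity property described in the Introduction, together with a converse. The positions it prescribes do not depend on the angle.

**Lemma 3.**

1) Suppose a design satisfies (5), and put $\rho=2\arccos\big((1-\varepsilon)^{1/4}\big)$. For every $q$ and every unit eigenvector $v$ for $g_1$, some $u_p$ with $p\in\mathcal Q_q$ lies within $\rho$ of $F_v(u_q)$ or of $F_{-v}(u_q)$. If $u_q\cdot v>\rho$, the first alternative holds.

2) Let $r_g\in[0,\pi/2)$ be given for each eigenvalue $g$ of $G$. Suppose that, for every $q$, every $g$, and every unit eigenvector $v$ for $g$ with $u_q\cdot v\ge0$, some $u_p$ with $p\in\mathcal Q_q$ lies within $r_g$ of $F_v(u_q)$. Then $\theta_*=\vartheta$ gives
$$\gamma_*\ge\min_g\,2\big(g-g_3\sin^2r_g\big).$$

**Theorem 3.** Fix $M$ and let $\varepsilon\to0$.

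1) If $m=1$, then $N(\varepsilon)$ and $D(\varepsilon)$ are bounded. If the eigenvalues are distinct, then $N(\varepsilon)\le6$.

2) If $m=2$, then
$$\frac{1-o(1)}{2\varepsilon}\le N(\varepsilon)\le\frac{8\pi+o(1)}{\sqrt{27}\,\xi\varepsilon},\qquad \frac{\pi-o(1)}{2\sqrt{2\varepsilon}}\le D(\varepsilon)\le\frac{\pi+o(1)}{\sqrt{2\xi\varepsilon}} .$$
Moreover, (5) is satisfied by designs with both $N=O(\varepsilon^{-1})$ and $D=O(\varepsilon^{-1/2})$.

3) If $m=3$, then
$$\frac{1-o(1)}{\varepsilon}\le D(\varepsilon)<N(\varepsilon)\le\frac{8\pi+o(1)}{\sqrt{27}\,\varepsilon}.$$

**Remark 4.** Let $m=2$. If only a positive gap is required, Theorem 1 shows that both switching rules need exactly three evaluations. Near the maximal gap, the cost of the refined rule has the order of the square root of the cost of the traditional rule, even when the latter uses its own best design.

**Remark 5.** A large gap need not mean fast convergence. Under (5), some unwanted critical point $Y$ has $V_p(Y)\le2g_1\varepsilon$, so $\vartheta(T_p(Y))\le2\arcsin\sqrt\varepsilon$ by (1). The triangle inequality gives $\theta(Y)\le\vartheta(Y)+2\arcsin\sqrt\varepsilon$ and $\vartheta(Y)+\theta(Y)\ge\pi$. Hence $\vartheta(Y)\ge\frac\pi2-\arcsin\sqrt\varepsilon$. Every design with a nearly maximal gap thus has a potential that is small at a point far from $I$.

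## 4 Examples

Consider two orthogonal measurements of equal weight, $M=\operatorname{diag}(\frac12,\frac12,0)$. Then $\xi=\frac12$ and $2g_1=g_3=1$.

| Design | $N$ | $D$ | Guaranteed gap |
|---|---|---|---|
| Hexagon, with the angle and bound of [9] | 6 | 3 | less than $0.022$ |
| Directions (8) | 3 | 2 | positive |
| Pentagon (Appendix E) | 5 | 3 | $0.10$ |
| Hexagon (Theorem 2) | 6 | 3 | any value below $0.125$ |
| Icosahedron, angle (9), small $\alpha$ | 12 | 11 | $0.26$ |
| Theorem 3 | $\Theta(\varepsilon^{-1})$ | $\Theta(\varepsilon^{-1/2})$ | $1-\varepsilon$ |

For the first row, the bound of [9] is at most $\frac12\Xi^2(1-\Xi^2)$, where $\Xi=k/(1+\sqrt{1+k^2})$ and the gain satisfies $k<1/\sqrt5$. For the fifth row, (10) reads $\gamma\ge\cos2(\alpha+r)$, and the vertices of an icosahedron form an $r$-net with $r<37.4^\circ$.

The simulations in [9] use $M=\operatorname{diag}(0.2,0.4,0.4)$ with four directions and the gap $0.0712$. Here $\xi=\frac34$, so four directions are the minimum in the eigenplane, while three suffice in general. The supremum of the gap is $0.225$ in the eigenplane and $1.2$ in general.

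## 5 Conclusion

For angular warping with a common angle, we found the least number of directions in the double-eigenvalue case, the supremum of the gap, and the order of the cost of approaching that supremum. The lower bounds concern this class with fixed comparison sets. They do not address mode-dependent angles or state-dependent comparison sets. The exact leading constants in Theorem 3 and the best gap attainable with three directions remain open.

## Appendix A. Proof of Lemma 1

Let $a=e^{\varphi u_q}$ and $b=e^{\varphi u_p}$. Then $a^{-1}b=w_0+w$, with $w_0$ real and $w$ as in (6). By (3), $Y$ is represented by $va^{-1}$. Hence $T_p(Y)$ is represented by
$$v(w_0+w)=-w\cdot v+(w_0v+v\times w).$$
Together with (1), this gives the first claim.

Let $m=2$. For horizontal $v$, write $w=(w_1,w_2,w_3)$ in the basis $v,v^\perp,e_3$. The vector part above is then $(w_0,-w_3,w_2)$, so
$$V_p(Y)=2g_1(1-w_1^2-w_2^2)+2g_3w_2^2,\qquad V_q(Y)=2g_1 .$$
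For $v=\pm e_3$, we get $V_p(Y)=2g_3w_0^2+2g_1|w_h|^2$ and $V_q(Y)=2g_3$. This proves (7).

Finally, the two terms of (6) are orthogonal, so $w\ne0$ if $p\ne q$ and $0<\varphi<\pi/2$. ∎

## Appendix B. Proof of Lemma 2

For $0<\eta<1$, the function $f=\max\{\theta_*-\eta,0\}$ is 1-Lipschitz and vanishes on $\{\vartheta\le\eta\}$. Let $k$ be a smooth probability density supported in that set, and put $f_\eta(X)=\int f(XZ)k(Z)\,dZ$. Then $f_\eta$ is smooth and 1-Lipschitz, takes values in $[0,\pi]$, and vanishes at $I$. The function
$$\theta^\eta=(1-\eta)f_\eta+\tfrac\eta2(1-\cos\vartheta)$$
is smooth, vanishes only at $I$, is less than $\pi$, and is $(1-\eta/2)$-Lipschitz. It is therefore admissible. Also $\theta^\eta\to\theta_*$ uniformly as $\eta\to0$.

Take any sequence $\eta\to0$ and minimizers $(q,Y,v)$ in (4) for $\theta^\eta$. A subsequence converges to a solution of (3) for $\theta_*$, and the corresponding values converge. Hence the lower limit of the gaps is at least $\gamma_*$. ∎

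## Appendix C. Proof of Lemma 3

We first prove an inequality. Let $u,u',v$ be unit vectors and $\varphi\in[0,\pi/2]$. Define $w$ by (6) with $u_q=u$ and $u_p=u'$. We claim that
$$-w\cdot v\le\cos^2\!\big(\tfrac12\angle(u',F_v(u))\big). \tag{12}$$
Put $x=u\cdot v$, $x'=u'\cdot v$ and $B=-u'\cdot(u\times v)$. Then $u'\cdot F_v(u)=B-xx'$, and
$$-w\cdot v=\tfrac12\big(B+(x-x')\sin2\varphi-B\cos2\varphi\big)\le\tfrac12\Big(B+\sqrt{(x-x')^2+B^2}\Big).$$
Since $B^2\le(1-x^2)(1-x'^2)$, the square root is at most $1-xx'$. This proves (12).

Next, with $a=e^{\varphi u}$ and $b=e^{\varphi u'}$, we have $w\cdot v=\langle a^{-1}b,v\rangle=\langle b,av\rangle$. If $x<0$, the real part of $b+av$ is $\cos\varphi+|x|\sin\varphi\ge|x|$. Therefore
$$u\cdot v\ge-|b+av|=-\sqrt{2+2\,w\cdot v}. \tag{13}$$

*Item 1).* Let $Y$ solve (3). Since $V_q(Y)=2g_1$, some $p\in\mathcal Q_q$ has $V_p(Y)\le2g_1\varepsilon$. By Lemma 1, there is a choice $v'=\pm v$ with
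$$-w\cdot v'\ge\sqrt{1-\varepsilon}=\cos^2(\rho/2).$$
By (12), $u_p$ lies within $\rho$ of $F_{v'}(u_q)$. By (13), $u_q\cdot v'\ge-\sqrt2\sin(\rho/2)\ge-\rho$. This excludes $v'=-v$ when $u_q\cdot v>\rho$.

*Item 2).* Let $Y=\mathcal R(2\varphi,n)$, with $\varphi\in[0,\pi/2]$, solve (3) for $\theta_*=\vartheta$. Let $g$ be the eigenvalue of $v$. Take $u=u_q$ and $u'=-n$ above. Then $b$ represents $Y^{-1}$, so $va^{-1}b=\pm1$ and $|w\cdot v|=1$.

Choose the sign of $v$ so that $w\cdot v=-1$. Now (12) and (13) give $-n=F_v(u_q)$ and $u_q\cdot v\ge0$. By hypothesis, some $p\in\mathcal Q_q$ has $\angle(u_p,-n)\le r_g$. The real part of $e^{\varphi n}e^{\varphi u_p}$ is
$$\cos^2\varphi-\sin^2\varphi\,(n\cdot u_p)\ge\cos r_g .$$
Thus $V_p(Y)\le2g_3\sin^2r_g$ by (1), while $V_q(Y)=2g$. ∎

## Appendix D. Proof of Theorem 1

Write $v(t)=(\cos t,\sin t,0)$.

*Lower bound in item 1).* Suppose $\mathcal Q_q=\{p\}$. The point $T_q^{-1}(\mathcal R(\pi,v(t)))$ is continuous and $\pi$-periodic in $t$, and so is the vector $w(t)$ in (6). Thus $w(t)\cdot v(t)$ is multiplied by $-1$ when $t$ increases by $\pi$, and it has a zero. There $K_{v(t)}(w(t))\le0$, so $\gamma\le0$. Hence $D\ge2$ and $N\ge D+1\ge3$.

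*Construction in item 1).* We prescribe the angle on three closed curves and extend it to SO(3). For small $\eta\ge0$, let $\varphi_q(t)=\arctan\tau_q(t)$, where
$$\tau_1=\tfrac23-\eta\cos2t,\qquad\tau_2=\tfrac13+\eta\sin2t,\qquad\tau_3=\tfrac13-\eta\sin2t .$$
Let $y_q(t)=v(t)e^{-\varphi_q(t)u_q}$, regarded as a curve in SO(3) with $t\in\mathbb R/\pi\mathbb Z$. Assign the value $\varphi_q(t)$ to $y_q(t)$, and the value $0$ to the identity.

**Step 1: for small $\eta$, these data are $L$-Lipschitz with $L<1$.** We use the distance $d(x,x')=\arccos|\langle x,x'\rangle|$, which is half the distance on SO(3).

On a single curve,
$$|\varphi_q(t)-\varphi_q(t')|\le2\eta|t-t'|,\qquad d(y_q(t),y_q(t'))\ge(1-2\eta)|t-t'|,$$
with $|t-t'|$ measured in $\mathbb R/\pi\mathbb Z$. For all other pairs, compactness reduces the claim to strict inequalities at $\eta=0$.

So let $\eta=0$ and $a_q=e^{\varphi_qu_q}$. Since $\tau_q<1$, we have $d(1,y_q)\ge\frac\pi2-\varphi_q>\varphi_q$. Next,
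$$\langle y_q(t),y_p(t')\rangle=\langle a_q^{-1}a_p,\;v(t)^{-1}v(t')\rangle ,$$
and $v(t)^{-1}v(t')\in\operatorname{span}\{1,e_3\}$. So $\sin d(y_q(t),y_p(t'))$ is at least the norm of the horizontal part of $a_q^{-1}a_p$.

For $q=1$ and $p\in\{2,3\}$, the $e_1$-component of $a_q^{-1}a_p$ has modulus
$$\Big(\tfrac23-\tfrac9{11}\cdot\tfrac13\Big)\cos\varphi_1\cos\varphi_p=\tfrac{13}{33}\cos\varphi_1\cos\varphi_p .$$
This exceeds $\sin(\varphi_1-\varphi_p)=\frac{11}{33}\cos\varphi_1\cos\varphi_p$. For the pair $\{2,3\}$ the assigned values are equal, and the horizontal part is nonzero by (14) below with $\tau=\frac13$. This completes Step 1.

**Step 2: extension.** Following McShane [10], put
$$\varphi_*(x)=\min_z\big(\varphi(z)+L\,d(x,z)\big),$$
where $z$ runs over the identity and the three curves, and $\varphi(z)$ is the assigned value. This is an $L$-Lipschitz extension of the data. The angle $\theta_*=2\varphi_*$ takes values in $[0,\pi)$ and vanishes only at $I$.

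As $L<1$, each $T_q$ is injective by the argument of Remark 1. Hence the only solution of (3) with $v=v(t)$ is $y_q(t)$.

**Step 3: synergy for small $\eta>0$.** Put $\tau=\tan\varphi$. For the pairs $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$, the vector $w_h/(\sin\varphi\cos\varphi)$ equals, up to sign,
$$\tfrac2{11}(1,\,3\tau-1),\qquad\tfrac2{11}(1,\,1-3\tau),\qquad\tfrac4{121}(0,\,27\tau-11), \tag{14}$$
respectively. Since $\xi\ge\frac12$,
$$2K_{v(t)}(z)\ge(z_1^2-z_2^2)\cos2t+2z_1z_2\sin2t. \tag{15}$$

For mode 1, the two vectors are nonzero multiples of $(1,\pm\mu)$, where $\mu=1-3\eta\cos2t$. For the better sign, the right side of (15) is
$$3\eta(1+\mu)\cos^22t+2\mu|\sin2t|>0 .$$

For modes 2 and 3, the comparison with mode 1 gives a nonzero multiple of $(1,3\eta\sin2t)$. The right side of (15) is then
$$(1-9\eta^2\sin^22t)\cos2t+6\eta\sin^22t,$$
which is positive if $\cos2t\ge0$. The comparison between modes 2 and 3 gives a nonzero multiple of $(0,1)$. For this vector, the right side of (15) is positive if $\cos2t<0$.

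Lemma 1 covers $v=\pm e_3$. Thus $\gamma_*>0$, and Lemma 2 provides the smooth admissible angle.

*Item 2).* For horizontal directions, $w_h=\frac12\sin\theta(Y)\,(u_p-u_q)$. So, for horizontal $v$,
$$V_q(Y)-V_p(Y)=\tfrac{g_3}2\sin^2\theta(Y)\;K_v(u_p-u_q), \tag{16}$$
and $\sin\theta(Y)>0$. If a horizontal vector $z$ makes the angle $\chi$ with $v$, then
$$K_v(z)=|z|^2(\xi-\sin^2\chi). \tag{17}$$
Let $\beta=\arcsin\sqrt\xi\in[\frac\pi4,\frac\pi2)$. Regard the chords $u_p-u_q$, $p\in\mathcal Q_q$, as points of the circle of lines $\mathbb R/\pi\mathbb Z$. By (16), (17) and Lemma 1, the design is synergistic if and only if, for every $q$, these points cut the circle into arcs shorter than $2\beta$.

This requires $D>\pi/(2\beta)$. Moreover, the convex hull of the $N\ge3$ directions has a vertex with exterior angle at least $2\pi/N$. The chords from that vertex miss an open arc of this length, so $N>\pi/\beta$. These two inequalities are the lower bounds in the table.

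In a regular $N$-gon, the chord to the $k$-th next vertex makes the angle $k\pi/N$ with the tangent. The following choices therefore attain the bounds.

- The triangle with $k=1,2$ has arcs of $60^\circ$ and $120^\circ$.
- The square with $k=1,3$ has two arcs of $90^\circ$.
- The pentagon with $k=1,2,4$ has arcs of $36^\circ$, $72^\circ$ and $72^\circ$. ∎

## Appendix E. Proof of Theorem 2

*Item 1).* At a solution of (3) with $v=e_1$, we have $V_q(Y)=2g_1$ and $V_p(Y)>0$. So $\gamma<2g_1$.

The function (9) is smooth on SO(3). As a function of $\vartheta\in[0,\pi]$, it increases strictly from $0$ to $\pi-2\alpha$, with slope
$$\frac{\cos\alpha\,\sin\vartheta}{\sqrt{1-\cos^2\alpha\cos^2\vartheta}}\le\cos\alpha<1 .$$
It is therefore admissible, and $\vartheta-2\alpha\le\theta_\alpha\le\vartheta$.

Let $X=\mathcal R(2\psi,n)$ with $\psi\in[0,\pi/2]$, and put $\varphi=\theta_\alpha(X)/2$. Choose $u_p$ within $r$ of $-n$. On $\mathbb S^3$, the distance from $e^{-\psi n}$ to $e^{-\varphi n}$ is at most $\alpha$, and the distance from $e^{-\varphi n}$ to $e^{\varphi u_p}$ is at most $r$. So $e^{\psi n}e^{\varphi u_p}$ is within $\alpha+r$ of $1$, and
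$$V_p(X)\le2g_3\sin^2(\alpha+r)<2g_1 .$$
At an unwanted critical point of $V_q$ we have $V_q\ge2g_1$. Hence $p\ne q$ there, and (10) follows. Letting $\alpha,r\to0$ gives the supremum.

*Item 2).* The claimed supremum equals $g_3\xi^2/2$. For the upper bound, choose $v$ with $v^\perp=u_q$, and put $x=u_p\cdot u_q$. Then
$$K_v(u_p-u_q)=\xi(1-x^2)-(1-\xi)(1-x)^2=\xi^2-(1-x-\xi)^2 .$$
By (16), $\gamma\le g_3\xi^2/2$.

For the lower bound, take $\theta_*=\min\{\vartheta,\pi/2\}$. A solution of (3) has $\vartheta(Y)\ge\pi-\theta_*(Y)\ge\pi/2$, so $\theta_*(Y)=\pi/2$.

Let $v$ be horizontal, and write $u_q=(\cos t,\sin t)$ in the basis $v,v^\perp$. Choose the unit vector $u'=(x',y')$ with $y'=(1-\xi)\sin t$ and $x'\cos t\le0$. Then
$$K_v(u'-u_q)\ge\xi x'^2-(1-\xi)\xi^2\sin^2t=\xi-\xi(1-\xi)\sin^2t\ge\xi^2 .$$
For $v=\pm e_3$, a direction $u_p\perp u_q$ gives the difference $2g_3(\frac34-\frac\xi2)\ge g_3/2$ in (7). Regular $4j$-gons with all comparisons therefore have $\gamma_*\ge g_3\xi^2/2-o(1)$ as $j\to\infty$. Lemma 2 gives the supremum.

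Finally, let $\xi=\frac12$ and keep the same $\theta_*$. In the hexagon with $k=1,3,5$, every horizontal line is within $30^\circ$ of a chord of length at least one. By (16) and (17), the difference is at least $g_3/8$. For $v=\pm e_3$, any chord of length at least one gives at least $g_3/4$ in (7). Thus $\gamma_*\ge g_3/8$, as claimed. The same argument for the pentagon with $k=1,2,4$ gives
$$\gamma_*\ge2g_3\sin^2 36^\circ\,\big(\tfrac12-\sin^2 36^\circ\big)>0.106\,g_3,$$
which is used in Section 4. ∎

## Appendix F. Proof of Theorem 3

The radius in Lemma 3 satisfies $\rho=(1+o(1))\sqrt{2\varepsilon}$. A spherical cap of radius $r$ has area at most $\pi r^2$.

The hexagonal covering of the plane by discs of radius $r$ uses $2/(\sqrt{27}\,r^2)$ discs per unit area (see [11]). Applying it in small, nearly isometric charts gives $r$-nets of $\mathbb S^2$ with at most $(8\pi+o(1))/(\sqrt{27}\,r^2)$ points. Choose
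$$r=(1-o(1))\sqrt{\xi\varepsilon}\quad\text{with}\quad\sin^2r<\xi\varepsilon . \tag{18}$$
Then (10), with $\alpha$ small, proves the upper bounds on $N(\varepsilon)$ in items 2) and 3).

**Case 1 ($m=1$).** Choose $r_0\in(0,\pi/2)$ with $g_3\sin^2r_0\le g_2-g_1$, and an $r_0$-net $U_0$ that avoids the plane $e_1^\perp$. Off this plane, define $\Phi(u)=F_v(u)$, where $v=\pm e_1$ is chosen so that $u\cdot v>0$. By (11), $\Phi$ is an involution, so $U=U_0\cup\Phi(U_0)$ is invariant under $\Phi$.

Use the directions $U$ with all comparisons. The hypothesis of Lemma 3(2) holds with $r_{g_1}=0$, and with $r_g=r_0$ for the other eigenvalues. Here and below, the selected direction differs from $u_q$ because $\angle(u_q,F_v(u_q))\ge\pi/2$ by (11). Thus $\gamma_*\ge2g_1$, and by Lemma 2 the same set $U$ serves for every $\varepsilon$.

If the eigenvalues are distinct, the set $\{\pm e_1,\pm e_2,\pm e_3\}$ is invariant under every $F_{\pm e_i}$. Lemma 3(2) then applies to it with all $r_g=0$.

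**Case 2 ($m=2$).** Let $u$ have latitude $\ell\in(-\frac\pi2,\frac\pi2)$ and longitude $\lambda$. Let $v$ be horizontal with longitude $\lambda+s$. Then $u\cdot v=\cos\ell\cos s$, and
$$\Gamma_u(s):=F_v(u)=-\big(\cos\ell\cos s\;v+\sin\ell\;v^\perp+\cos\ell\sin s\;e_3\big). \tag{19}$$
The condition $u\cdot v\ge0$ means $|s|\le\pi/2$.

*Upper bound on $D$.* Differentiating (19) gives
$$|\Gamma_u'(s)|^2=(\cos\ell\sin s+\sin\ell)^2+2\cos^2\ell\cos^2s\le2 .$$
So the arc $\Gamma_u([-\frac\pi2,\frac\pi2])$ has length at most $\sqrt2\,\pi$.

Take $r$ as in (18) and $k=\lfloor\pi/(\sqrt2\,r)\rfloor+1$. The arc contains $k$ points such that each of its points is within $\pi/(\sqrt2\,k)<r$ of one of them. Let the directions form an $r'$-net avoiding $\pm e_3$, where $r'=r-\pi/(\sqrt2\,k)$. For each $q$, let $\mathcal Q_q$ index a nearest direction to each of these $k$ points of $\Gamma_{u_q}$, and to each of the two points $F_{\pm e_3}(u_q)$.

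Lemma 3(2), with all $r_g=r$, gives $\gamma_*>2g_1(1-\varepsilon)$. By Lemma 2, $D(\varepsilon)\le k+2$, which is the stated bound. Taking instead $r'=r/2$ and $k=\lceil\sqrt2\,\pi/r\rceil$ gives $N=O(\varepsilon^{-1})$ and $D=O(\varepsilon^{-1/2})$ together.

*Lower bound on $D$.* Consider a design satisfying (5), and any one of its directions $u$. Choose a horizontal unit vector $v$ of which $u_h$ is a multiple. Both points $F_{\pm v}(u)$ are horizontal. By Lemma 3(1), some direction $u_q$ therefore lies within $\rho$ of the equator.

By (19), the part of $\Gamma_{u_q}$ on which $u_q\cdot v>\rho$ passes through an interval of latitudes of length $\pi-o(1)$. By Lemma 3(1), this part is covered by $|\mathcal Q_q|$ caps of radius $\rho$. Hence $2\rho D\ge\pi-o(1)$.

*Lower bound on $N$.* Let $U_j$ be the direction sets of designs satisfying (5) with $\varepsilon_j\to0$, and let $\rho_j$ be the corresponding radii. By passing to a subsequence, we may assume that $U_j$ converges in the Hausdorff metric to a closed set $U_\infty$.

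**Step 1: $U_\infty=\mathbb S^2$.** Let $u\in U_\infty$ and let $v$ be horizontal. By Lemma 3(1), $U_\infty$ contains $F_v(u)$ or $F_{-v}(u)$, and it contains $F_v(u)$ if $u\cdot v>0$.

As above, $U_\infty$ contains a point of the equator. Letting $s\to\pi/2$ in (19) with $\ell=0$ shows that it contains $-e_3$. Since $F_{\pm v}(-e_3)=\pm v^\perp$, it contains one point of each antipodal pair on the equator. Since $F_u(u)=-u$, it contains both.

For $\ell=0$, the point (19) has latitude $-s$ and longitude $\lambda+s+\pi$. Varying $\lambda$ and $s$ proves the claim.

**Step 2: each fixed $n\ne\pm e_3$ is within $2\rho_j$ of $U_j$ for all large $j$.** Use longitude and height as coordinates near the equator. By (19), the height along $\Gamma_n$ is strictly monotone and vanishes at $s=0$. Let $\lambda_0$ be the longitude of $\Gamma_n(0)$. For small $\sigma>0$, consider the rectangle
$$R=\{\,|\text{longitude}-\lambda_0|\le\pi/8,\ \ |\text{height}|\le\sigma\,\}.$$
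A subarc of $\Gamma_n([-\frac\pi4,\frac\pi4])$ joins the top of $R$ to its bottom within $R$.

As $\ell\to\pi/2$, the point (19) tends to $-v^\perp$, uniformly in $s$. So we can fix a point $u_*\ne e_3$, close to $e_3$ and of suitable longitude, such that $\Gamma_{u_*}([-\frac\pi4,\frac\pi4])$ has two properties. Its heights lie in $(-\sigma,\sigma)$, and its longitudes run from below $\lambda_0-\pi/8$ to above $\lambda_0+\pi/8$.

Both properties persist on a closed neighborhood of $u_*$ that excludes the poles. By Step 1, $U_j$ contains a point $u$ of this neighborhood for all large $j$. A subarc of $\Gamma_u$ then joins the two sides of $R$ within $R$, so it meets the subarc of $\Gamma_n$. We obtain horizontal $v$ and $v'$ with
$$F_v(u)=F_{v'}(n),\qquad u\cdot v\ge c,\qquad n\cdot v'\ge c,$$
where $c>0$ does not depend on $j$.

For large $j$, Lemma 3(1) gives $u'\in U_j$ within $\rho_j$ of this common point. By (11), $u'\cdot(-v')\ge c-\rho_j>\rho_j$. A second application gives $u''\in U_j$ within $\rho_j$ of $F_{-v'}(u')$. Since $F_{-v'}$ is an isometry, $F_{-v'}(u')$ is within $\rho_j$ of $F_{-v'}(F_{v'}(n))=n$. This proves Step 2.

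**Step 3: counting.** By Step 2 and dominated convergence, the area of the $2\rho_j$-neighborhood of $U_j$ tends to $4\pi$. This area is at most $4\pi\rho_j^2|U_j|$. Therefore
$$|U_j|\ge\frac{1-o(1)}{\rho_j^2}=\frac{1-o(1)}{2\varepsilon_j}.$$

**Case 3 ($m=3$).** Every unit vector is now an eigenvector for $g_1$. The map $v\mapsto F_v(u_q)$ commutes with rotations about $u_q$. By the last identity in (11), it maps $\{v:u_q\cdot v>\rho\}$ onto the cap $\{u':u'\cdot u_q<-\rho^2\}$, whose area is $2\pi(1-\rho^2)$.

By Lemma 3(1), this cap is covered by at most $D$ caps of radius $\rho$. Hence
$$D\ge\frac{2(1-\rho^2)}{\rho^2}=\frac{1-o(1)}{\varepsilon}.$$
Since $D<N$ in every design, the proof is complete. ∎
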